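# BEFORE MORE PARTICLES: REPRODUCIBLE RERUNS FORECAST TEST-TIME SCALING UNDER MULTINOMIAL RESAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding particles to a guided sampler can improve its outputs, leave them unchanged, or degrade them. We ask when runs at the current budget reveal which will happen. We study particle guidance with multinomial resampling at $T$ fixed rounds and an output drawn from the final weights. The sampler and its positive weights are arbitrary, with no moment, mixing or value-accuracy assumption.

Suppose that at budget $P\ge T$ the running normalizing constant stays within a constant factor of a fixed curve, except with probability $\delta$. We prove that pooled reruns then give the output law at budget $P'$ up to total variation $O(P\log(2T)/P'+\delta P'/P)$. This holds even when the infinite-particle limit is very different or does not exist. It yields a calibrated rule: $n$ reruns that agree within a constant factor forecast any bounded utility at all budgets $P\log(2T)\ll P'\ll nP$. The horizon $nP$ is optimal in order.

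Without reproducibility, forecasting can fail badly. Even with near-maximal effective sample size at every round, learning the sign of the gain from a logarithmic increase in budget can require $e^{\Omega(T/\log(4P))}$ complete logs.

## 1 INTRODUCTION

Test-time scaling spends extra samples on a fixed generative model. Anonymous (2027) compare three ways of spending them in training-free guidance: averaging local draws, propagating particles, and selecting among finished outputs. They find irregular returns and show that familiar summaries, including effective sample size (ESS), do not determine the effect of scaling. They leave open the construction of calibrated rules for choosing between a larger budget and a different procedure.

For selection, such rules have a natural starting point, because independent small pools concatenate into one large pool. Particles interact through resampling, so many small runs do not form one large run. A large population can pass a sequence of rare transitions that a small one completes with exponentially small probability. The infinite-particle limit does not settle the question either, since it can be dominated by trajectories that no affordable budget samples.

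Finite-sample guarantees for particle methods assume bounded weights, mixing, or control of the unknown value function (Marion et al., 2023; Zhu & Lu, 2026; Golowich et al., 2026). Variance estimators can be computed from a run, but they measure fluctuations and do not bound the effect of changing the budget (Chan & Lai, 2013; Lee & Whiteley, 2018). We give a guarantee whose only hypothesis on the model can be tested by rerunning the existing sampler.

Our contributions, all for multinomial resampling at fixed rounds, are the following.

1. **Forecasting theorem:** reproducibility of the running normalizing constant at one budget implies a plateau in the output law over an explicit range of larger budgets. Pooled reruns identify the plateau (Theorem 3.1).
2. **Stopping theorem:** suppose reruns agree within $1+\eta$, where $\sqrt{T/P}\le\eta\lesssim1/\log(2T)$. Then a larger budget changes the output law by $O(\eta^2)$, plus an explicit term for exceptional runs (Theorem 3.2).
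3. **Calibration and limits:** both theorems give finite-sample rules (Section 4). Matched counterexamples show that the forecasting horizon is optimal for $P\ge T$ and constant-factor agreement, and that ESS cannot replace reproducibility (Section 3.2).

## 2 SETUP

### 2.1 PARTICLE GUIDANCE

A history $x_t$ records a trajectory through round $t\le T$, starting from the empty history $x_0$. A round may contain any number of sampler steps. The sampler extends histories by probability kernels $q_t(x_{t-1},\cdot)$, and the weighting rule consists of measurable functions $G_t(x_t)\in(0,\infty)$. This covers deterministic and stochastic samplers, any guide, and weights with or without transition corrections.

A run at budget $P$ starts with all particles at $x_0$. At round $t$ it draws $\xi_t^1,\dots,\xi_t^P$ independently from

$$\mu_t=\sum_i\tilde w_{t-1}^i\,q_t(\xi_{t-1}^i,\cdot),\qquad \tilde w_t^i=\frac{G_t(\xi_t^i)}{\sum_jG_t(\xi_t^j)},\qquad G_0=1 .$$

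It returns $\xi_T^i$ with probability $\tilde w_T^i$. Let $\pi_P$ be the law of this output.

A *utility* is a measurable function $U(x_T)\in[0,1]$, which need not be related to the weights. With $\bar U=\sum_i\tilde w_T^iU(\xi_T^i)$, we have $\pi_P(U)=\mathbb E\bar U$. The *gain* from $P$ to $P'$ is $\pi_{P'}(U)-\pi_P(U)$. Total variation is $\mathrm{TV}(\pi,\nu)=\sup_U|\pi(U)-\nu(U)|$.

### 2.2 RERUNS

Each run also produces its running normalizing constant,

$$Z_0=1,\qquad Z_t=Z_{t-1}\cdot\frac1P\sum_iG_t(\xi_t^i).$$

Fix a positive reference curve $z_1,\dots,z_T$ and a tolerance $\Lambda\ge1$. The curve may come from an independent run. A run is *in band* if

$$z_t/\Lambda\le Z_t\le\Lambda z_t\qquad\text{for all }t\le T. \tag{1}$$

Throughout, $\delta$ is the probability that a run at the pilot budget $P$ is not in band. When $\delta<1$, define the *pooled law*

$$\bar\nu(U)=\frac{\mathbb E[Z_T\bar U;\ \text{in band}]}{\mathbb E[Z_T;\ \text{in band}]}. \tag{2}$$

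Both $\delta$ and $\bar\nu$ involve only runs at budget $P$.

## 3 WHAT RERUNS DETERMINE

### 3.1 EFFECTS OF SCALING A REPRODUCIBLE SAMPLER

Below, $C$ and $c$ denote universal positive constants.

**Theorem 3.1 (Forecast).** *For every sampler, weighting rule, reference curve, $\Lambda\ge1$ and budgets $P,P'$, with $\delta<1$,*

$$\mathrm{TV}(\pi_{P'},\bar\nu)\le C\Big(1+\frac TP\Big)\Big[\Lambda^4\log(2T)\,\frac P{P'}+\Lambda^{10}\,\delta\,\frac{P'}P\Big]. \tag{3}$$

For $P\ge T$ and bounded $\Lambda$, every utility curve is therefore nearly flat on $P\log(2T)\ll P'\ll P/\delta$, at height $\bar\nu(U)$. The forecast gain is $\bar\nu(U)-\pi_P(U)$. The plateau need not be close to the Feynman–Kac limit, and the weights may have infinite mean.

The proof is in Appendix A.3. Each history has an expected weight that it will pass on to a given later round. We call the sum of these quantities along a trajectory its *load*. We lower the weights just enough that no load exceeds $B\asymp\Lambda^2(P+T)$. Sufficiently large populations sample this capped model accurately.

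The main difficulty is to show that larger populations rarely reach the histories whose weights were lowered. These histories have load exactly $B$, so a pilot that reached them often would also leave the band often. Reproducibility thus bounds their *capacity*. This quantity does not depend on the budget, and it controls the probability of reaching them at every budget.

Closer agreement also controls small increases, such as a doubling.

**Theorem 3.2 (Stopping).** *Let $\Lambda=1+\eta$ with $\sqrt{T/P}\le\eta\le c/\log(2T)$. For every sampler, weighting rule, reference curve and $P'\ge P$,*

$$\mathrm{TV}(\pi_{P'},\pi_P)\le C\Big(\eta^2+\frac{\delta}{\eta^7}\,\frac{P'}P\Big). \tag{4}$$

Apart from exceptional runs, the gain is at most of the order of the *squared* rerun spread. This statement needs no utility evaluations and covers all utilities at once.

### 3.2 LIMITS OF FORECASTS FROM LOGS

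The *log* of a run contains all its histories, ancestors and weights, and the utilities of its final particles. The next two results apply to every function of these logs. An *instance* consists of a sampler, a weighting rule and a utility.

**Proposition 3.3 (Horizon).** *For all $n,P\ge1$ there are two one-round instances, with $\Lambda=1$ and $\delta\le1/(10n)$, such that:*

1. *the laws of $n$ independent logs at budget $P$ are within total variation $0.1$;*
2. *the gain from $P$ to $30nP$ is at least $0.4$ in one instance and at most $-0.4$ in the other.*

Without reproducibility, even a small increase in budget can be out of reach.

**Proposition 3.4 (ESS is no substitute).** *Let $P\ge1$ and $S\ge7$ be integers, let $\eta\in(0,1]$, and put $J=1+\lceil80\eta^{-1}\log(4P)\rceil$ and $T=SJ$. There are two $T$-round instances with weights in $\{1,1+\eta\}$ such that:*

1. *the relative ESS is at least $1/(1+\eta)$ in every round of every run;*
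2. *the laws of $n$ independent logs at budget $P$ are within total variation $n2^{-S}$;*
3. *for every $P'\ge CP\eta^{-2}\log(2T)$, the gain is at least $0.4$ in one instance and at most $-0.4$ in the other.*

Both proofs are in Appendix A.4. For $\eta=1$, the instances of Proposition 3.4 satisfy (1) surely with $z_t=1$ and $\Lambda=2^T$, yet require order $\Lambda^{1/J}$ logs. For fixed $P$, a polynomial cost in $\Lambda$ is therefore unavoidable.

## 4 CALIBRATED RULES

Fix $z$, $\Lambda$, a utility $U$ and a level $\alpha\in(0,1)$. Take $n$ independent runs at budget $P$. Abstain if any run is out of band. Otherwise report

$$\hat U=\frac{\sum_{j\le n}Z_T^{(j)}\bar U^{(j)}}{\sum_{j\le n}Z_T^{(j)}} .$$

**Corollary 4.1.** *Put $\delta_n=\log(2/\alpha)/n$. For every instance, with probability at least $1-\alpha$, either the rule abstains or both of the following hold for all $P'$:*

1. *$|\pi_{P'}(U)-\hat U|$ is at most the right side of (3), with $\delta_n$ in place of $\delta$;*
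2. *if $\Lambda$ and $P'$ satisfy the conditions of Theorem 3.2, then (4) holds with $\delta_n$ in place of $\delta$.*

The unweighted mean of the $\bar U^{(j)}$ estimates current utility, and the weighted mean forecasts utility after scaling. A positive difference beyond the error bounds supports scaling. A negligible or negative difference means that, within the certified range, substantial improvement requires a different procedure.

The stopping bound also applies across a population of prompts or images, with two seeds for each.

**Corollary 4.2.** *Let $T,P,\eta$ be as in Theorem 3.2, and draw an instance at random. Let $\delta_2$ be the probability that two independent budget-$P$ runs on it have normalizing constants differing by a factor greater than $1+\eta$ at some round. For $P'\ge P$, the mean of $\mathrm{TV}(\pi_{P'},\pi_P)$ over instances is at most $C(\eta^2+\delta_2\eta^{-7}P'/P)$.*

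## 5 CONCLUSION

Under multinomial resampling, even weights within a run do not certify that scaling has saturated. Agreement of the running normalizing constant across runs does carry this information. For $P\ge T$ and constant-factor agreement, it identifies the next plateau, up to the order of the total number of particles in the logs. Extending the guarantee to adaptive and low-variance resampling remains open.

## A THEORY

**Notation and conventions.** Multiplying $G_t$ by $z_{t-1}/z_t$, with $z_0=1$, does not change the particle dynamics. We therefore take $z_t=1$. Here $N$ denotes a generic particle budget and $\mathcal F_s$ the run's filtration. Stopping times equal $\infty$ if they never occur. A function of $x_s$ is also regarded as a function of longer histories.

For a function $h$ of $x_s$, put

$$Qh(x_{s-1})=G_{s-1}(x_{s-1})\int h\,dq_s(x_{s-1},\cdot),\qquad \Gamma_s(h)=\frac{Z_{s-1}}N\sum_ih(\xi_s^i),$$

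with $\Gamma_0(h)=h(x_0)$. Then $Z_s=\Gamma_s(G_s)$ and

$$\mathbb E[\Gamma_s(h)\mid\mathcal F_{s-1}]=Z_{s-1}\mu_s(h)=\Gamma_{s-1}(Qh). \tag{5}$$

A *flow ending at $t$* is a sequence of bounded nonnegative functions $h_0,\dots,h_t$ with $h_{s-1}=Qh_s$. Its *mass* is the number $h_0$, and its *load* is $\ell_s=h_1+\dots+h_s$. By (5), $\Gamma_s(h_s)$ is a martingale with mean $h_0$. For $f\ge0$ depending on $x_s$ with $s\le t$,

$$\mathbb E[\Gamma_t(fh_t)\mid\mathcal F_s]=\Gamma_s(fh_s). \tag{6}$$

In particular, if $\ell_t\le B$, the *energy* satisfies

$$\mathcal E(h):=\sum_{s=1}^t\mathbb E\,\Gamma_s(h_s^2)=\mathbb E\,\Gamma_t(\ell_th_t)\le Bh_0. \tag{7}$$

The energy does not depend on $N$.

For a stopping time $\rho$, write $\langle h\rangle_\rho=\Gamma_{\rho\wedge t}(h_{\rho\wedge t})$. Suppose $Z_s$ is bounded for $s<\rho$. Since the particles are conditionally independent, two flows ending at $t$ satisfy

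$$\mathrm{Cov}(\langle h\rangle_\rho,\langle k\rangle_\rho)=\frac1N\sum_{s=1}^t\mathbb E\Big[\mathbf 1_{\rho\ge s}\big\{Z_{s-1}\Gamma_s(h_sk_s)-\Gamma_{s-1}(h_{s-1})\Gamma_{s-1}(k_{s-1})\big\}\Big]. \tag{8}$$

This extends by linearity to differences of flows.

### A.1 CAPPING THE WEIGHTS

A *$B$-cap* is a family of flows $h^1,\dots,h^T$, where $h^t$ ends at $t$, $h^t_t\le G_t$, and the load satisfies $\ell^t_t\le B$. Write $m_t=h_0^t$.

For sets of histories $D=(D_1,\dots,D_T)$, the cap is *exact off $D$* if $h_t^t=G_t$ outside $D_t$ for every $t$. When $m_T>0$, its law is $\nu_h(U)=\mathbb E\,\Gamma_T(Uh_T^T)/m_T$, which does not depend on $N$.

**Lemma A.1.** *For every $B>0$ there is a $B$-cap that is exact off the sets $D_t=\{\ell^t_t\ge B\}$.*

*Proof.* Fix $t$. We construct functions $H_s(x_s,r)\in[0,r]$, continuous and nondecreasing in $r\in[0,B]$. Start with $H_t(x,r)=\min(G_t(x),r)$.

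Given $H_{s+1}$, the function $F_x(v)=Q[H_{s+1}(\cdot,v)](x)$ is finite, nondecreasing and zero at zero. It is continuous by dominated convergence. Hence $v+F_x(v)=r$ has a unique solution $v\in[0,r]$. This solution is measurable in $x$, and continuous and nondecreasing in $r$. Set $H_s(x,r)=F_x(v)=r-v$.

Along a history, put $r_0=B$, $h_s=H_s(x_s,r_{s-1})$ and $r_s=r_{s-1}-h_s$. Also put $h_0=Qh_1$. By construction $h_s=Qh_{s+1}$ and $\ell_t=B-r_t\le B$. If $h_t<G_t$, then $h_t=r_{t-1}$, so $\ell_t=B$. ∎

**Lemma A.2 (Exponential moments).** *Let $h$ be a flow ending at $t$, with mass $m$ and load at most $B$. Suppose $Z_s\le\Lambda$ for $s<\rho$, and put $b=4\Lambda B/N$. For $|\lambda|\le1/b$ and any flow $k$ ending at $t$,*

$$\mathbb E\,e^{\lambda(\langle h\rangle_\rho-m)}\le e^{\lambda^2bm},\qquad \mathbb E\big[\langle k\rangle_\rho\,e^{\langle h\rangle_\rho/b}\big]\le k_0\,e^{1/2+2m/b}.$$

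*Proof.* Put $r_s=1-\ell_s/B\in[0,1]$ and $\chi_s=h_s(\lambda+\lambda^2br_s)$. On $\{\rho\ge s\}$, the number $g=Z_{s-1}/N$ is at most $b/(4B)$. Thus $|g\chi_s|\le h_s/(2B)\le1/2$, and

$$\chi_s+g\chi_s^2\le\chi_s+\lambda^2b\,h_s^2/B=h_s(\lambda+\lambda^2br_{s-1}).$$

The operator $Q$ maps the right side to $\chi_{s-1}$. Using (5) and $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\mathbb E[e^{\Gamma_s(\chi_s)}\mid\mathcal F_{s-1}]=\mu_s(e^{g\chi_s})^N\le e^{\Gamma_{s-1}(\chi_{s-1})}.$$

The first claim follows because $\chi_s\ge\lambda h_s$ and $\chi_0=m(\lambda+\lambda^2b)$.

For the second claim, take $\lambda=1/b$ and $\hat k_s=k_se^{r_s/2}$. Then

$$\mathbb E[\Gamma_s(\hat k_s)e^{\Gamma_s(\chi_s)}\mid\mathcal F_{s-1}]=Z_{s-1}\,\mu_s(\hat k_se^{g\chi_s})\,\mu_s(e^{g\chi_s})^{N-1}.$$

We have $0\le g\chi_s\le(r_{s-1}-r_s)/2$, so $Q(\hat k_se^{g\chi_s})\le\hat k_{s-1}$. The product $\Gamma_s(\hat k_s)e^{\Gamma_s(\chi_s)}$, stopped at $\rho$, is therefore a supermartingale. Its initial value is $k_0e^{1/2+2m/b}$. ∎

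### A.2 CAPACITY OF THE CAPPED HISTORIES

Given $D$, define backwards from $y_T=0$:

$$\phi_s=\begin{cases}1&\text{on }D_s,\\ y_s/(1+y_s)&\text{off }D_s,\end{cases}\qquad y_{s-1}=Q\phi_s .$$

The *capacity* of $D$ is $\kappa(D)=y_0$.

**Lemma A.3 (Hitting).** *At budget $N$, the probability that some particle lies in $D_s$ at some round $s$, with $Z_r\ge1/\Lambda$ for all $r<s$, is at most $5\Lambda(N+T)\kappa(D)$.*

*Proof.* Let $\bar y_s$ equal $\infty$ on $D_s$ and $y_s$ elsewhere. Since $e^{-2y}\ge(1-y)/(1+y)$ for $y\ge0$, we have $e^{-2\bar y_s}\ge1-2\phi_s$. Put

$$d_s=2(N+T-s+1),\qquad A_s=\Lambda d_s\Gamma_s(\bar y_s).$$

Suppose $A_{s-1}\le1$ and $Z_{s-1}\ge1/\Lambda$. Set $\theta=\Lambda d_sZ_{s-1}/(2N)\ge1$ and $u=2\mu_s(\phi_s)$. By (5),

$$N\theta u\le(d_s/d_{s-1})A_{s-1}\le1 .$$

As $N\theta\ge d_s/2$, this gives $u\le2/d_s\le1/2$. Jensen's inequality now yields

$$\mathbb E[e^{-A_s}\mid\mathcal F_{s-1}]=\mu_s(e^{-2\theta\bar y_s})^N\ge(1-u)^{N\theta}\ge e^{-N\theta u(1+u)}\ge e^{-A_{s-1}} .$$

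The last step uses $d_s(1+2/d_s)=d_{s-1}$.

Stop when $A_s>1$ or $Z_s<1/\Lambda$. The stopped process $1-e^{-A_s}$ is a nonnegative supermartingale. On the event in the lemma it ends above $1-e^{-1}$. That event therefore has probability at most $A_0/(1-e^{-1})\le5\Lambda(N+T)\kappa(D)$. ∎

**Lemma A.4 (Transfer to any budget).** *Let a $B$-cap be exact off $D$, with all $m_t\in[1/(2\Lambda),2\Lambda]$. For every $N$,*

$$\mathrm{TV}(\pi_N,\nu_h)\le\frac{8\Lambda\,\mathcal E(h^T)}{Nm_T^2}+2Te^{-N/(512\Lambda^2B)}+20\Lambda(N+T)\kappa(D).$$

*Proof.* Let $\rho$ be the first round with $Z_s\notin[1/(4\Lambda),4\Lambda]$. Let $\Omega$ be the event that no particle lies in $D$ through round $\rho\wedge T$ and that $|\langle h^t\rangle_\rho-m_t|\le m_t/2$ for all $t$.

Apply Lemmas A.2 and A.3 with $4\Lambda$ in place of $\Lambda$, taking $\lambda=\pm1/(4b)$. Each one-sided deviation has probability at most $e^{-m_t/(16b)}$. The last two terms of the claimed bound thus bound $\Pr(\Omega^c)$.

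On $\Omega$, the equality $\rho=t\le T$ would give $Z_t=\langle h^t\rangle_\rho\in[1/(4\Lambda),3\Lambda]$, a contradiction. Hence $\rho=\infty$ on $\Omega$.

Fix $U$, and write $m=m_T$ and $M=\langle h^T\rangle_\rho$. Let $V$ be the stopped value of the signed flow ending in $(U-\nu_h(U))h_T^T$. That flow is dominated in absolute value by $h^T$. Thus $\mathbb EV=0$ and $|V|\le M$. By (8), both $V$ and $M$ have variance at most $v=4\Lambda\mathcal E(h^T)/N$. With the convention $0/0=0$,

$$\frac VM=\frac Vm-\frac{V(M-m)}{m^2}+\frac VM\,\frac{(M-m)^2}{m^2}.$$

It follows that $|\mathbb E[V/M]|\le2v/m^2$. Finally, $\nu_h(U)+V/M$ lies in $[0,1]$ and equals $\bar U$ on $\Omega$. ∎

The next lemma is the converse step. Histories with large load must have small capacity if the pilot is stable.

**Lemma A.5 (Stability bounds capacity).** *Consider budget $P$, a $B$-cap with $B\ge P$, a number $\Delta\ge0$ and a stopping time $\rho\ge1$. Suppose that whenever $s<\rho$ and $s\le t\le T$,*

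$$Z_s\in[1/\Lambda,\Lambda],\qquad\Gamma_s(h_s^t)\le\min(2\Lambda,\ m_t+\Delta).$$

*Let $4\Lambda(\Delta P+2\Lambda T)\le B'\le B$, and put $D_t=\{\ell_t^t\ge B'\}$ and $R=\Lambda^2B/B'$. Then*

$$\min\{1,\ P\kappa(D)/\Lambda\}\le CR^3\Pr(\rho\le T).$$

*Proof.* Assume $\kappa=\kappa(D)>0$.

*Step 1: a weighted count of visits to $D$.* Put $k_s=\phi_s\prod_{1\le r<s}(1-\phi_r)$ and $k_{T+1}=0$. Along every history, $\sum_sk_s\le1$. The recursion for $\phi$ gives $k_s=k_s\mathbf 1_{D_s}+Qk_{s+1}$.

Let $k^t$ be the flow ending in $k_t\mathbf 1_{D_t}$. Then $k_s=\sum_{t\ge s}k_s^t$ and $\sum_tk_0^t=\kappa$. By (6),

$$\sum_s\mathbb E\,\Gamma_s(k_s^2)=\sum_t\mathbb E\,\Gamma_t\Big(k_t^t\sum_{s\le t}k_s\Big)\le\kappa .$$

The variable $Y=\sum_t\langle k^t\rangle_\rho$ has mean $\kappa$. Its martingale increment at round $s\le\rho$ is $\Gamma_s(k_s)$ minus its conditional mean. Hence $\mathbb EY^2\le\kappa^2+\Lambda\kappa/P$.

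Put $\beta=\mathbb E[Y;\rho\le T]/\kappa$. By Cauchy–Schwarz,

$$\Pr(\rho\le T)\ge\frac{\beta^2\kappa}{\kappa+\Lambda/P}\ge\frac{\beta^2}2\min\{1,P\kappa/\Lambda\}. \tag{9}$$

We bound $\beta$ from below by estimating $K=\sum_t\mathrm{Cov}(\langle k^t\rangle_\rho,\langle h^t\rangle_\rho)$ in two ways.

*Step 2: large load makes $K$ large.* By (6),

$$\mathbb E[\mathbf 1_{\rho\ge s}\Gamma_s(h_s^tk_s^t)]\ge\mathbb E[\mathbf 1_{\rho>T}\Gamma_t(h_s^tk_t^t)].$$

On the support of $k_t^t$ we have $\sum_{s\le t}h_s^t\ge B'$. Substituting in (8) and summing over $t$ gives

$$\frac K\kappa\ge\frac{B'}{\Lambda P}(1-\beta)-\frac{2\Lambda T}P .$$

*Step 3: a large $K$ must come from stopped runs.* On $\{\rho>T\}$, we have $\langle h^t\rangle_\rho-m_t\le\Delta$. On $\{\rho\le T\}$, we use $x\le b(L+e^{-L}e^{x/b})$, where $L\ge0$ and $b=4\Lambda B/P$. Since $m_t\le2\Lambda\le b/2$, Lemma A.2 gives

$$\frac K\kappa\le\Delta+b(L\beta+5e^{-L}).$$

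Combining the two estimates and multiplying by $\Lambda P/B'$ yields

$$1-\beta\le\tfrac14+4RL\beta+20Re^{-L}.$$

Take $L=\log(80R)$. Then $\beta\ge1/(2+8RL)$, so $\beta^2\ge c/R^3$. Now apply (9). ∎

### A.3 FORECASTING AND STOPPING

**Shared preliminaries.** Work at budget $P$, and let $\sigma$ be the first round out of band. Take the cap of Lemma A.1 with

$$B=8\Lambda^2(P+T).$$

Let $0<p\le P/(4B)$ with $\delta\le p$. Define $\rho_p$ as the first $s$ with $\Pr(\sigma\le T\mid\mathcal F_s)>p$. Then $1\le\rho_p\le\sigma$, and Doob's inequality gives $\Pr(\rho_p\le T)\le\delta/p$.

For $s<\rho_p$ and $s\le t$, put $M_s=\Gamma_s(h_s^t)=\mathbb E[\langle h^t\rangle_\sigma\mid\mathcal F_s]$. On in-band runs, $\langle h^t\rangle_\sigma\le Z_t\le\Lambda$. The conditional versions of (7) and (8) give

$$\mathbb E[\langle h^t\rangle_\sigma^2\mid\mathcal F_s]\le M_s^2+\Lambda BM_s/P. \tag{10}$$

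Applying Cauchy–Schwarz on the out-of-band event, we obtain

$$M_s\le\Lambda+\sqrt{p\,(M_s^2+\Lambda BM_s/P)}. \tag{11}$$

If $M_s>2\Lambda$, this forces $1/4<p(1+B/(2P))\le pB/P$, which is impossible. Hence $M_s\le2\Lambda$, and in particular $m_t\le2\Lambda$.

Apply Lemma A.5 with $p=P/(4B)$, $\Delta=2\Lambda$ and $B'=B$. Provided $\delta\le P/(4B)$, the sets $D$ of Lemma A.1 satisfy

$$\min\{1,P\kappa(D)/\Lambda\}\le C\Lambda^8\delta(P+T)/P. \tag{12}$$

For any sets $D$, let $\mathcal H(D)$ be the event that the pilot leaves the band or has a particle in $D$. Lemma A.3 gives the first inequality below. The second holds for every cap that is exact off $D$, because $\Gamma_t(h_t^t)=Z_t$ outside $\mathcal H(D)$:

$$\Pr\mathcal H(D)\le\delta+5\Lambda(P+T)\kappa(D),\qquad m_t\ge\frac{1-\Pr\mathcal H(D)}\Lambda. \tag{13}$$

**Proof of Theorem 3.1.** Put

$$\epsilon_1=\Lambda^4\frac{P+T}{P'},\qquad\epsilon_2=\Lambda^{10}\delta\frac{(P+T)P'}{P^2}.$$

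We may assume that $\epsilon_1\le1$ and that $\epsilon_2$ is below a small universal constant, since otherwise (3) is trivial. Then $P'\ge P+T$, $\delta\le P/(4B)$, and the right side of (12) is below one. With $\mathcal H=\mathcal H(D)$, it follows that

$$\Lambda P'\kappa(D)\le C\epsilon_2,\qquad\Pr\mathcal H\le C\epsilon_2/\Lambda^4\le1/2 .$$

All masses thus lie in $[1/(2\Lambda),2\Lambda]$. Use Lemma A.4, the energy bound (7), and $\min(1,2Te^{-x})\le(1+\log2T)/x$. They give

$$\mathrm{TV}(\pi_{P'},\nu_h)\le C(\epsilon_1\log(2T)+\epsilon_2).$$

It remains to compare $\nu_h$ with $\bar\nu$. Their unnormalized versions are $U\mapsto\mathbb E\,\Gamma_T(Uh_T^T)$ and $U\mapsto\mathbb E[Z_T\bar U;\sigma>T]$. Both dominate the measure $U\mapsto\mathbb E[Z_T\bar U;\mathcal H^c]$, whose mass is at least $1/(2\Lambda)$.

The excess mass of the second is at most $\Lambda\Pr\mathcal H$. By (10) at $s=0$, the excess mass of the first is

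$$\mathbb E[\langle h^T\rangle_\sigma;\mathcal H]\le\Lambda\Pr\mathcal H+\Lambda^2\sqrt{20\,\delta(P+T)/P}.$$

After normalization, $\mathrm{TV}(\nu_h,\bar\nu)\le C(\epsilon_2+\sqrt{\epsilon_1\epsilon_2})$. This proves (3). ∎

**Proof of Theorem 3.2.** For small $c$ we have $\eta\le1/9$, so $8P\le B\le64P$. We may assume that $\delta/\eta^7$ is below a small universal constant. By (12) and (13), $m_t\ge(1-C\delta)/(1+\eta)\ge1-2\eta$.

*Step 1: a lower cap.* Take $p=\eta^2/256$. For $s<\rho_p$, equation (11) and $M_s\le4$ give $M_s\le1+3\eta\le m_t+5\eta$. Lemma A.5 applies with $\Delta=5\eta$ and $B'=72\eta P$, for which $R\le4/\eta$. For $D'_t=\{\ell_t^t\ge B'\}$, it gives

$$\kappa(D')\le C\delta\eta^{-5}/P,\qquad\Pr\mathcal H(D')\le C\delta\eta^{-5}\le1/2 .$$

Let $\tilde h^t$ be the flow ending in $G_t\mathbf 1_{\{\ell_t^t<B'\}}$. Since $B'\le B$, we have $\tilde h^t\le h^t$.

If $\tilde h_s^t(x_s)>0$, then $x_s$ has an extension outside $D'_t$, so $\ell_s^t(x_s)<B'$. Applying this at the last such $s$ along a history shows that $\tilde h^t$ has load at most $B'$. Thus $\tilde h$ is a $B'$-cap that is exact off $D'$. Its masses lie in $[1/(2\Lambda),2\Lambda]$ by (13) and $\tilde h^t\le h^t$.

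*Step 2: its energy.* Write $\tilde h_s=\tilde h_s^T$ and $M=\langle\tilde h^T\rangle_\sigma$. Lemma A.2, with load bound $B$, gives $\mathbb EM^4\le C$. Outside $\mathcal H(D')$ we have $|M-1|\le\eta$. On $\mathcal H(D')$ we use $x^2\le\eta^{-2}+\eta^2x^4$. Together these give

$$\mathrm{Var}\,M\le\mathbb E(M-1)^2\le C(\eta^2+\delta\eta^{-7}).$$

By (8) and (6), respectively,

$$\sum_s\mathbb E[\mathbf 1_{\sigma\ge s}\Gamma_s(\tilde h_s^2)]\le\Lambda(P\,\mathrm{Var}\,M+T\,\mathbb EM^2),$$

$$\sum_s\mathbb E[\mathbf 1_{\sigma<s}\Gamma_s(\tilde h_s^2)]\le B'\,\mathbb E[M;\sigma\le T]\le CP\sqrt\delta .$$

As $T\le\eta^2P$ and $\sqrt\delta\le\eta^2$, we conclude that $\mathcal E(\tilde h^T)\le CP(\eta^2+\delta\eta^{-7})$.

*Step 3: transfer.* For every $N\ge P$, Lemma A.4 gives

$$\mathrm{TV}(\pi_N,\nu_{\tilde h})\le C(\eta^2+\delta\eta^{-7})+2Te^{-c_1/\eta}+C\delta\eta^{-5}N/P,$$

where $c_1>0$ is universal. If $c\le c_1/2$, the middle term is at most $e^{-c_1/(2\eta)}\le C\eta^2$. Apply this bound at $N=P$ and $N=P'$. ∎

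**Proof of Corollary 4.1.** The bounds are trivial if $\delta_n\ge1$. If $\delta>\delta_n$, the rule abstains with probability at least $1-e^{-n\delta_n}\ge1-\alpha$.

Otherwise both theorems hold with $\delta_n$. The variables $\mathbf 1_{\text{in band}}Z_T^{(j)}(\bar U^{(j)}-\bar\nu(U))$ are independent, centered and bounded by $\Lambda$. By Hoeffding's inequality, their mean has absolute value at most $\Lambda\sqrt{2\delta_n}$ with probability at least $1-\alpha$.

If the rule does not abstain, this gives $|\hat U-\bar\nu(U)|\le\Lambda^2\sqrt{2\delta_n}$. The arithmetic–geometric mean inequality absorbs this term into the right side of (3). ∎

**Proof of Corollary 4.2.** Condition on the instance and on one run. Use that run as the reference curve in Theorem 3.2, and average the bound, which is linear in $\delta$. ∎

### A.4 LIMITS OF FORECASTS

**Proof of Proposition 3.3.** Put $P'=30nP$. A sample is special with probability $1/(10nP)$. Ordinary samples have weight $1$ and utility $1/2$. Special samples have weight $100P'$, with utility $1$ in one instance and $0$ in the other.

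The $n$ logs can be coupled to coincide unless they contain a special sample, which has probability at most $0.1$. The output at budget $P$ is special with probability at most $0.1$. At budget $P'$ it is special with probability at least $(1-e^{-3})\cdot100/101>0.94$. The two gains therefore have opposite signs and magnitude at least $0.42$. ∎

In this example $\bar\nu$ gives special samples no mass, while the infinite-particle limit gives them mass above $0.99$.

**Proof of Proposition 3.4.** A history is *on* or *off*. The empty history is on, and off is absorbing. Divide the rounds into $S$ stages of length $J$. In the first round of a stage, the child of an on history stays on with probability $1/(2P)$. In the other rounds it stays on surely.

On histories have weight $1+\eta$, and off histories have weight $1$. Off outputs have utility $1/2$. On outputs have utility $1$ in one instance and $0$ in the other.

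Relative ESS, $(\sum_iG_i)^2/(N\sum_iG_i^2)$, is at least the mean weight divided by the largest weight. This proves item 1.

At budget $P$, the first round of each stage contains an on particle with conditional probability at most $1/2$. A final on particle therefore appears with probability at most $2^{-S}$. This proves item 2.

At budget $P'$, an on fraction $x$ carries total weight $\psi(x)=(1+\eta)x/(1+\eta x)\ge x$. The function $\psi$ is increasing, and $\psi(x)\ge(1+\eta/20)x$ for $x\le0.9$.

Suppose the conditional mean of the next on fraction is at least $1/(4P)$. By Chernoff's inequality, that fraction is at least $1-\eta/50$ times its mean, except with probability $e^{-\eta^2P'/(20000P)}$. For $P'\ge20000P\eta^{-2}\log(10T)$, no such failure occurs with probability at least $0.9$.

On that event, a stage entered with $x\ge0.9$ has $x\ge1/(4P)$ after its first round. Each further round produces a fraction of at least $(1+\eta/40)\min(x,0.9)$. Since $(1+\eta/40)^{J-1}\ge4P$, the stage ends with $x\ge0.9$.

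The output is thus on with probability at least $0.81$. The gains have opposite signs and magnitude at least $(0.81-2^{-S})/2\ge0.4$. ∎

### A.5 RELATION TO ESTABLISHED RESULTS

The martingale identities (5)–(8) are standard (Del Moral, 2004). The capacity recursion and the second-moment use of an equilibrium flow adapt ideas of Lyons (1992) and Benjamini et al. (1995). Lemma A.2 follows the principle of Khasminskii (1959) that a bounded potential gives exponential moments. Proposition 3.3 is the familiar rare-sample obstruction, found for example in Chatterjee & Diaconis (2018) and Sarkar & Baichoo (2026).

The new step combines the load cap of Lemma A.1 with Lemma A.5. It derives a well-behaved truncation of an arbitrary model from the observed behavior of a finite population.

## B SCOPE AND LIMITATIONS

The results require multinomial resampling at fixed rounds and an output drawn from the final weights. They do not cover the systematic resampling, ESS triggers or largest-weight output used in experiments of Anonymous (2027). They also do not address the terminal effect of local averaging.

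The constants are large, and the powers of $\Lambda$ and $\eta$ are not optimized. Samplers with very irregular normalizing constants will cause abstention or vacuous bounds. The rules reuse existing logs, but those logs contain more particles in total than the budget being forecast, as Proposition 3.3 requires. No experiments are reported.

## C RELATED WORK

### C.1 GUARANTEES FOR PARTICLE METHODS

Cérou et al. (2011), Marion et al. (2023) and Zhu & Lu (2026) derive accuracy from conditions on the model. Golowich et al. (2026) are closest in allowing heavy tails. Their bounds involve coverage of the true target, which a pilot cannot certify in general. Theorem 3.1 compares finite budgets and needs no such coverage.

Whiteley et al. (2016) obtain stability from ESS control together with regularity conditions. Proposition 3.4 shows what can happen without those conditions.

### C.2 DIAGNOSTICS AND SCALING FORECASTS

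Comparing independent runs is a long-standing diagnostic (Gelman & Rubin, 1992). Weighting particle populations by their normalizing constants is also standard (Del Moral et al., 2016). Cusumano-Towner & Mansinghka (2016) bound sampling error using a separate reference sampler. Chatterjee & Diaconis (2018) show that empirical diagnostics can falsely indicate convergence to the limit. Our guarantees are consistent with this, since they hold over a finite range of budgets.

Sarkar & Baichoo (2026) certify selection and voting curves by generating answers up to the budgets being certified. We know of no earlier bound that uses small-budget reruns to control a larger interacting population without assumptions on the model.
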